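# How many observations witness non-unimodality? Shift-invariant e-values and a tail trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mode is given, one observation can witness any failure of unimodality. We determine how many are needed when the mode is unknown and the e-value may not depend on the choice of origin. On the integers, the worst-case answer depends on the tails of the alternative. It is three for tails lighter than Poisson type. It is four from Poisson-type tails on, as long as the logarithmic integral of the tail diverges. It is unbounded once that integral converges. The upper bounds hold for every weakly closed, shift-invariant null and lead to invariant power-one test supermartingales. Most of the results extend to the real line, where eight observations also remove the dependence on the unit of measurement.

## 1 Introduction

An $n$-observation *e-value* for a class of distributions $\mathcal H$ is a nonnegative statistic $E$ with $\mathbb E_{P^n}E\le1$ for all $P\in\mathcal H$. It *witnesses* an alternative $Q$ if
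$$\mathbb E_{Q^n}E>1 .$$
Witnesses are the raw material of power-one sequential tests. After truncation and shrinkage towards 1, their product over independent batches grows exponentially under $Q$.

Wang and Ramdas (2026) study the class $\mathcal D_\theta$ of distributions on $\mathbb Z$ that are unimodal about a given $\theta$. They show that every alternative has a one-observation witness. For the class $\mathcal D=\bigcup_\theta\mathcal D_\theta$, they first locate the mode with a one-observation confidence interval. Like the interval of Edelman (1990), it is built around an arbitrary anchor $\phi$ fixed in advance. They also note, in a Bernoulli example, that two observations can expose an alternative that is invisible to one.

Unimodality does not depend on the origin, so it is natural to ask how many observations a witness needs if it has no anchor. Call $E$ *invariant* if $E(x_1+t,\dots,x_n+t)=E(x_1,\dots,x_n)$ for all $t$, and define
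$$N(Q)=\inf\{n:\text{some invariant $n$-observation e-value witnesses }Q\}.$$
Equivalently, $N(Q)$ is the least sample size at which some test, invariant or not, beats its level uniformly over all shifts of $Q$ (Proposition 2.3).

For a nondecreasing $\omega:[1,\infty)\to[0,\infty)$, let $\mathcal T_\omega$ be the set of $Q$ such that $Q(|X|>x)\le Ce^{-c\,\omega(x)}$ for some $c,C>0$ and all $x\ge1$. Our main result is the following.

**Theorem 1.1 (Tail trichotomy).** *For the null $\mathcal D$, the number $N(Q)$ is finite for every $Q\notin\mathcal D$, and*
$$
\sup_{Q\in\mathcal T_\omega\setminus\mathcal D}N(Q)=
\begin{cases}
3, & \text{if }\ \omega(x)/(x\log x)\to\infty;\\[2pt]
4, & \text{if }\ \omega(x)=O(x\log x)\ \text{ and }\ \int_1^\infty\omega(x)x^{-2}\,\mathrm dx=\infty;\\[2pt]
\infty, & \text{if }\ \int_1^\infty\omega(x)x^{-2}\,\mathrm dx<\infty.
\end{cases}
$$

The cases are exhaustive whenever $\omega(x)/(x\log x)$ has a limit in $[0,\infty]$. For tails $e^{-cx^\beta}$, the answer is $3$, $4$ or $\infty$ according as $\beta>1$, $\beta=1$ or $\beta<1$. Four observations suffice for tails $e^{-x/\log x}$, and no fixed number suffices for tails $e^{-x/\log^2x}$. We also obtain:

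- *(an exact description of the untestable alternatives)* for $n\ge4$, an alternative has no invariant witness exactly when its sample differences have the same law as those of a single null distribution;
- *(explicit and sequential tests)* a closed-form four-observation e-value, and invariant test supermartingales with the smallest possible batch size;
- *(continuous versions)* results on $\mathbb R$, including witnesses invariant under both shift and scale.

General questions of testability have recently been settled. Larsson, Ruf and Ramdas (2026) characterize when a nontrivial test exists. Ram and Ramdas (2026) and Ramdas (2026) treat the existence of power-one tests, and Degenne and Serré (2026) their optimal rates. Pérez-Ortiz et al. (2024) find optimal invariant e-values when each hypothesis is a single group orbit. To our knowledge, none of these works determines the sample size that an invariant witness needs.

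A second relevant literature asks whether the law of the sample differences determines a distribution up to shift. It goes back to Kovalenko and to Prokhorov (1965); see Kagan, Linnik and Rao (1973), Yellott and Iverson (1992), and Jaming and Kolountzakis (2003). We borrow from it Lemma 2.5 and the idea of building counterexamples from gaps in the spectrum. Identifiability does not imply testability, however, because a witness must separate $Q$ from all *mixtures* over the null. In the second case of Theorem 1.1, three observations always identify $Q$ and yet may be unable to test it. Mixtures with a limited number of generic components appear in multi-reference alignment (Perry et al., 2019), whereas ours are arbitrary.

**Notations.** The space $\mathbb A$ is $\mathbb Z$ or $\mathbb R$, and $\mathcal P(\mathbb A)$ carries the weak topology. We write $f_P$ for the mass function of $P$ and $\hat P$ for its characteristic function. The *difference law* $P^{(n)}$ is the law of $(X_2-X_1,\dots,X_n-X_1)$ under $P^n$. Its characteristic function at $(\xi_2,\dots,\xi_n)$ is
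$$\hat P(\xi_1)\cdots\hat P(\xi_n),\qquad\text{where }\xi_1+\dots+\xi_n=0.\tag{1}$$
We call $Q$ *gap-free* if $\hat Q$ does not vanish on any open interval.

**Paper organization.** Section 2 treats general nulls. Section 3 proves Theorem 1.1, and Section 4 turns to $\mathbb R$. Two proofs are deferred to Appendix A.

## 2 Testability without an anchor

In this section, $\mathcal H\subseteq\mathcal P(\mathbb A)$ is any nonempty, weakly closed, shift-invariant null. The class $\mathcal D$ qualifies, being defined by the inequalities $f_P(y)\ge\min\{f_P(x),f_P(z)\}$ for $x<y<z$. So do the infinitely divisible laws, and the laws symmetric about an unknown center.

### 2.1 Two observations with an anchor

One observation witnesses nothing against $\mathcal D$, since point masses are unimodal. Without invariance, two always suffice by a standard squaring argument. Betting on pairs is used in a similar spirit by Saha and Ramdas (2024).

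**Proposition 2.1.** *Every $Q\notin\mathcal H$ has a bounded continuous two-observation witness.*

*Proof.* Since $\mathcal H$ is closed, there are bounded continuous $u_1,\dots,u_k$ with $\mathbb E_Qu_j=0$ and $\sum_j(\mathbb E_Pu_j)^2\ge1$ for all $P\in\mathcal H$. Take $E=1+\lambda\{1-\sum_ju_j(x_1)u_j(x_2)\}$ with $\lambda>0$ small. ∎

### 2.2 Mixtures of difference laws

We begin with a compactness lemma.

**Lemma 2.2.** *Let $\pi_j$ be probability measures on $\mathcal P(\mathbb A)$, concentrated on distributions having $0$ as a median. If the measures $\int P^{(2)}\,\mathrm d\pi_j$ are tight, then so are the measures $\int P\,\mathrm d\pi_j$, and $(\pi_j)$ has a weakly convergent subsequence.*

*Proof.* The first claim follows from the symmetrization inequality $P(|X|>r)\le2P^2(|X_2-X_1|>r)$. Given $\eta>0$, choose $r_k$ with $\int P(|X|>r_k)\,\mathrm d\pi_j\le\eta4^{-k}$ for all $j$. By Markov's inequality, the compact set $\{P:P(|X|>r_k)\le2^{-k}\text{ for all }k\ge1\}$ has $\pi_j$-measure at least $1-\eta$. Prokhorov's theorem applies. ∎

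The next statement identifies the alternatives that invariant e-values cannot see. Part (c) is the usual Hunt–Stein reduction.

**Proposition 2.3.** *For $n\ge2$, the following are equivalent.*

*(a) $N(Q)>n$.*

*(b) For some probability measure $\pi$ on $\mathcal H$,*
$$Q^{(n)}=\int P^{(n)}\,\pi(\mathrm dP).\tag{2}$$

*(c) Every test $\psi:\mathbb A^n\to[0,1]$ satisfies $\inf_t\mathbb E_{Q_t^n}\psi\le\sup_{P\in\mathcal H}\mathbb E_{P^n}\psi$, where $Q_t$ is $Q$ shifted by $t\in\mathbb A$.*

*If they fail, then $Q$ has a bounded continuous invariant $n$-observation witness.*

*Proof.* By Tonelli's theorem, (b) implies (a). A truncated and rescaled invariant witness would violate (c), so (c) implies (a).

Suppose that there is no bounded continuous invariant witness. Then $Q^{(n)}$ lies in the weakly closed convex hull of $\{P^{(n)}:P\in\mathcal H\}$. Otherwise the Hahn–Banach theorem gives a bounded continuous separating function, which becomes a witness after adding a constant and rescaling. Hence $\int P^{(n)}\,\mathrm d\pi_j\to Q^{(n)}$ weakly for some finitely supported $\pi_j$ on $\mathcal H$. Shift each $P$ to have median $0$, and let $\pi$ be a limit point given by Lemma 2.2. It is carried by the closed set $\mathcal H$, and it satisfies (2) because $P\mapsto P^{(n)}$ is continuous. This proves that (a) implies (b), and also the last assertion.

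Finally, assume (b). Couple $X\sim Q^n$ and $Y\sim\int P^n\,\mathrm d\pi$ so that $X_i=Y_i+Z$ for all $i$, with $Z$ random. Add to every coordinate of both vectors the same independent uniform variable on $[-L,L]\cap\mathbb A$, for an integer $L$. The resulting laws are within total variation distance $\mathbb E\min\{1,|Z|/(2L)\}$. Letting $L\to\infty$ gives (c). ∎

### 2.3 Rigidity from four observations on

For $n\ge4$, the mixture in (2) is necessarily trivial.

**Lemma 2.4.** *Let (2) hold for a probability measure $\pi$ on $\mathcal P(\mathbb A)$. If*
$$\text{for each }\xi,\qquad|\hat P(\xi)|=|\hat Q(\xi)|\quad\pi\text{-almost surely},\tag{3}$$
*then $P^{(n)}=Q^{(n)}$ $\pi$-almost surely. When $n\ge4$, condition (3) always holds.*

*Proof.* Under (3), the random variable (1) has constant modulus, equal to the modulus of its mean $\prod_i\hat Q(\xi_i)$. It therefore equals its mean almost surely. Apply this to all rational tuples and use continuity.

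If $n\ge4$, use the tuples $(\xi,-\xi,0,\dots,0)$ and $(\xi,-\xi,\xi,-\xi,0,\dots,0)$ in (2). They show that $|\hat P(\xi)|^2$ has mean $|\hat Q(\xi)|^2$ and variance zero. ∎

The following uniqueness lemma is classical, and we include its short proof.

**Lemma 2.5.** *If $Q$ is gap-free and $P^{(3)}=Q^{(3)}$, then $P$ is a shift of $Q$.*

*Proof.* Put $\chi=\hat P/\hat Q$ on the dense open set $\Omega=\{\hat Q\ne0\}$. By (1), $|\chi|=1$, and $\chi(a+b)=\chi(a)\chi(b)$ whenever $a,b,a+b\in\Omega$. By continuity, $\chi(\xi)=e^{ic\xi}$ on an interval $(-\eta,\eta)\subseteq\Omega$, for some real $c$. Thus $\chi(\xi)e^{-ic\xi}$ takes equal values at points of $\Omega$ less than $\eta$ apart. Since $\Omega$ is dense, it is identically $1$. ∎

**Theorem 2.6 (Invariant testability).** *Let $n\ge4$. Then $N(Q)>n$ if and only if $Q^{(n)}=P^{(n)}$ for some $P\in\mathcal H$. Moreover, every $Q\notin\mathcal H$ has $N(Q)<\infty$, and every gap-free $Q\notin\mathcal H$ has $N(Q)\le4$.*

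*Proof.* The equivalence follows from Proposition 2.3 and Lemma 2.4. The last claim then follows from Lemma 2.5.

For finiteness, suppose $N(Q)>n\ge4$. Couple samples from $Q$ and from the corresponding $P$ so that they differ by a shift. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each empirical distribution function is uniformly within $n^{-1/2}$ of its target with probability at least $1-2e^{-2}>1/2$. Both events can occur together, so $Q$ is within Kolmogorov distance $2n^{-1/2}$ of a shift of $P$. As $\mathcal H$ is closed, this fails for large $n$. ∎

### 2.4 Power-one supermartingales with a fixed batch size

Cut an i.i.d. stream into consecutive batches $Z_1,Z_2,\dots$ of size $n\ge2$. Supermartingales below refer to the filtration of these batches.

**Theorem 2.7.** *There are invariant e-values $E_1,E_2,\dots$ such that*
$$M_m=\sum_{j\ge1}2^{-j}\prod_{b=1}^mE_j(Z_b)$$
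*is a supermartingale under every $P\in\mathcal H$, and $\liminf_m m^{-1}\log M_m>0$ almost surely under every $Q$ with $N(Q)\le n$. If $N(Q)>n$, then any mixture of products of predictably chosen invariant e-values of the batches reaches $1/\alpha$ with $Q$-probability at most $\alpha$.*

*Proof.* Consider the functions of the differences that are finite maxima of functions $q\mathbf 1_B$, with $q\ge0$ rational and $B$ an open rational box. Let the $E_j$ enumerate the functions $1-\lambda+\lambda F$, where $F$ is an e-value of this form and $\lambda\in(0,1)$ is rational.

A continuous witness of $Q$ is an increasing limit of such $F$, so one of them witnesses $Q$. For small $\lambda$, the corresponding $E_j$ has $\mathbb E_{Q^n}\log E_j>0$. The strong law gives the growth claim. If $N(Q)>n$, every invariant e-value is also an e-value for $Q$, and Ville's inequality applies. ∎

## 3 Three, four, or unboundedly many observations on $\mathbb Z$

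### 3.1 Four observations: a divergent logarithmic integral

We use the Levinson–Beurling theorem (Koosis, 1988, Chapter VII) in the following form: a probability measure $Q$ on $\mathbb R$ is gap-free if
$$\int_1^\infty\frac{\log Q((x,\infty))}{x^2}\,\mathrm dx=-\infty.\tag{4}$$
By Theorem 2.6, every non-unimodal $Q$ satisfying (4) has $N(Q)\le4$. On $\mathbb Z$, the witness can be written down. Let $r_P$ and $t_P$ be the mass functions of $P^{(2)}$ and $P^{(3)}$.

**Proposition 3.1 (An explicit four-observation e-value).** *Let $Q\notin\mathcal D$ be gap-free. Then $\Delta=\inf_{P\in\mathcal D}\|t_P-t_Q\|_2^2$ is positive. With $d=x_2-x_1$, put*
$$V=3\cdot\mathbf 1_{\{x_4-x_3=d\}}+3r_Q(d)^2-6r_Q(d)-2t_Q(d,x_3-x_1)+\sum_k\big(3r_Q(k)^2-r_Q(k)^3\big).$$
*Then $E=1+\Delta(\Delta-V)/98$ is an invariant e-value for $\mathcal D$, and $\mathbb E_{Q^4}\log E\ge\Delta^2/196$.*

*Proof.* If $\Delta=0$, Lemma 2.2 with each $\pi_j$ a point mass yields $P\in\mathcal D$ with $P^{(3)}=Q^{(3)}$. This contradicts Lemma 2.5.

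Expanding the square gives $\|t_P\|_2^2=\sum_kr_P(k)^3$. For $r,s\in[0,1]$,
$$r^3=s^3+3s^2(r-s)+(r+2s)(r-s)^2\le s^3+3s^2(r-s)+3(r-s)^2.$$
Apply this with $r=r_P(k)$ and $s=r_Q(k)$, and sum over $k$. We obtain $\|t_P-t_Q\|_2^2\le\mathbb E_{P^4}V$, with equality at $P=Q$. So $V$ has mean at least $\Delta$ under the null and mean $0$ under $Q$.

Since $|V|\le5$ and $\Delta\le2$, we have $|E-1|\le\Delta/14\le1/7$. The bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ now gives $\mathbb E_{Q^4}\log E\ge\Delta^2/98-\Delta^2/196$. ∎

### 3.2 Three observations: tails lighter than Poisson type

Two observations do not suffice even for finite support. The mass functions
$$\tfrac19(2,4,1,2)\qquad\text{and}\qquad\tfrac19(4,2,2,1)\tag{5}$$
both give $(r(0),\dots,r(3))=\frac1{81}(25,14,10,4)$, and only the second is unimodal.

In Lemma 2.4, the fourth observation served only to establish (3). For light tails, analyticity can do this instead.

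**Theorem 3.2.** *Let $\mathcal H$ be as in Section 2 and $Q\notin\mathcal H$. Then $N(Q)\le3$ if either*

*(i) $\mathbb A=\mathbb Z$ and $f_Q(x)=O(e^{-5|x|\log|x|})$; or*

*(ii) $\mathbb A=\mathbb R$ and $Q(|X|>x)=O(e^{-cx^2})$ for some $c>0$.*

*Proof.* Suppose that (2) holds with $n=3$. It suffices to prove (3), since Lemmas 2.4 and 2.5 then force $Q\in\mathcal H$.

Write $z=\sigma+i\xi$ and $\Lambda_P(z)=\mathbb E_Pe^{zX}$, and define
$$S_P(z)=\Lambda_P(z)\Lambda_P(-z),\qquad T_P(z)=|\Lambda_P(z)|^2\Lambda_P(-2\sigma).$$
These are the expectations of $e^{z(X_2-X_1)}$ and $e^{z(X_2-X_1)+\bar z(X_3-X_1)}$. Since $Q$ has all exponential moments, (2) shows that $\pi$-almost every $P$ does too, and that $S_P$ and $T_P$ average to $S_Q$ and $T_Q$.

Jensen's inequality gives $S_P(2\sigma)\ge1$. Also $T_P(z)T_P(-z)=|S_P(z)|^2S_P(2\sigma)$. By the Cauchy–Schwarz inequality,
$$\int|S_P(z)|\,\mathrm d\pi\le\int\sqrt{T_P(z)T_P(-z)}\,\mathrm d\pi\le\sqrt{T_Q(z)T_Q(-z)}=|S_Q(z)|\sqrt{S_Q(2\sigma)}.$$
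Fix a measurable set $A$ of distributions and put
$$g(z)=\frac1{S_Q(z)}\int_AS_P(z)\,\mathrm d\pi.$$
This ratio of entire functions is locally bounded, hence entire. It satisfies
$$|g(z)|\le\sqrt{S_Q(2\sigma)}\ \text{ on }\mathbb C,\qquad0\le g\le1\ \text{ on }\mathbb R.\tag{6}$$
We show that $g$ is bounded.

In case (i), $g$ has period $2\pi i$, so $|g|\le1$ on both edges of the strip $0\le\xi\le2\pi$. Since $\sup_{y>0}(sy-5y\log y)=5e^{s/5-1}$, we have $\log S_Q(2\sigma)=O(e^{2|\sigma|/5})$. The Phragmén–Lindelöf principle for a strip of width $2\pi$ permits growth $\exp(Ce^{a|\sigma|})$ for any $a<1/2$. Hence $|g|\le1$ everywhere.

In case (ii), (6) gives $|g(z)|\le Ce^{C\sigma^2}$ for some $C\ge1$. We argue as in the proof of Hardy's (1933) uncertainty principle. Fix $\eta>0$ and $\varphi<\pi/2$ with $2\eta\tan\varphi\ge C$. Since $|e^{i\eta z^2}|=e^{-2\eta\sigma\xi}$, the function $e^{i\eta z^2}g(z)$ is bounded by $C$ on the rays $\arg z=0$ and $\arg z=\varphi$. It has order at most $2$, so Phragmén–Lindelöf extends this bound to the sector between them. Let $\varphi\uparrow\pi/2$ and then $\eta\downarrow0$. The other quadrants are symmetric.

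By Liouville's theorem, $g\equiv g(0)=\pi(A)$. As $A$ was arbitrary, $S_P(i\xi)=S_Q(i\xi)$ almost surely for each $\xi$. This is (3). ∎

### 3.3 Three observations fail at Poisson-type tails

**Theorem 3.3.** *There is $Q\in\mathcal T_{x\log x}\setminus\mathcal D$ with $N(Q)=4$.*

We construct a random path of distributions, starting from a bimodal one, along which the unnormalized three-observation difference law is a martingale. We stop the path at a unimodal distribution. For $a,\gamma>0$, define $c_k>0$ and $\rho_k$ by
$$\sum_{k\in\mathbb Z}c_kw^k=\exp\Big\{aw+\gamma\Big(\frac{w^2}2+\frac1w\Big)\Big\},\qquad\rho_k=\frac{c_{k+1}}{c_k}.\tag{7}$$
The following estimates are proved in Appendix A.1.

**Lemma 3.4.** *For $k\ge1$, we have $\rho_k\le a/2+\gamma/a$ and $\rho_{-k}\ge k/\gamma$. Uniformly in $a\in[0.4,0.6]$, as $\gamma\to0$,*
$$\rho_0=a+O(\gamma),\qquad\rho_{-1}=1/\gamma+a/2+O(\gamma).$$

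*Proof of Theorem 3.3.* Fix a small $\varepsilon>0$ and restrict $(a,\gamma)$ to $[0.4,0.6]\times[\varepsilon/2,\varepsilon]$. Put
$$u=0.45,\qquad v=\frac1\varepsilon+0.275,\qquad h_-=\frac{v-1}{v-u},\qquad h_+=1-uh_-=v(1-h_-).$$
Both $h_\pm$ lie in $(0,1)$. Let $f=f_{a,\gamma}$ be the convolution of $\sum_kc_k\delta_{2k}$ with $h=h_-\delta_{-1}+\delta_0+h_+\delta_1$. Thus $f(2k)=c_k$ and $f(2k+1)=h_+c_k+h_-c_{k+1}$, which gives
$$f(2k+1)-f(2k)=h_-c_k(\rho_k-u),\qquad f(2k+2)-f(2k+1)=(1-h_-)c_k(\rho_k-v).$$
For small $\varepsilon$, Lemma 3.4 gives $\rho_k>v$ for $k\le-2$ and $\rho_k<u$ for $k\ge1$, as well as $\rho_{-1}>u$ and $\rho_0<v$. So $f$ increases up to $-1$ and decreases from $1$ on. It fails to be unimodal exactly when it dips at $0$, that is, when
$$\rho_{-1}<v\quad\text{and}\quad\rho_0>u.\tag{8}$$
Again by Lemma 3.4, for small $\varepsilon$ condition (8) holds at $(a,\gamma)=(0.5,\varepsilon)$. It fails on three sides of the rectangle:

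- if $a=0.4$, then $\rho_0<u$;
- if $a=0.6$, then $\rho_{-1}\ge1/\varepsilon+0.3-O(\varepsilon)>v$;
- if $\gamma=\varepsilon/2$, then $\rho_{-1}\ge2/\varepsilon>v$.

Let $B$ be a standard Brownian motion, and let $\tau$ be the minimum of $\varepsilon/2$ and the first time that $|B|=0.1$. For $t\le\tau$, write $f_{0.5+B_t,\,\varepsilon-t}=m_tf_{P_t}$, where $m_t>0$ and $P_t$ is a probability. Then $Q=P_0$ is not unimodal, while $P_\tau$ always is.

Let $\xi_1+\xi_2+\xi_3=0$, and put $w_j=e^{2i\xi_j}$ and $s=w_1+w_2+w_3$. Since $w_1w_2w_3=1$,
$$\sum_{j=1}^3\Big(\frac{w_j^2}2+\frac1{w_j}\Big)=\frac{s^2}2.$$
Therefore
$$m_t^3\prod_{j=1}^3\hat P_t(\xi_j)=\exp\Big\{\Big(\frac12+B_t\Big)s+(\varepsilon-t)\frac{s^2}2\Big\}\prod_{j=1}^3\hat h(\xi_j).$$
This is a constant multiple of the martingale $e^{sB_t-s^2t/2}$. Optional stopping and (1) give
$$Q^{(3)}=\mathbb E\big[(m_\tau/m_0)^3P_\tau^{(3)}\big].$$
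Comparing total masses shows that the weights have mean one. So (2) holds with $n=3$, and $N(Q)>3$.

Cauchy's estimate in (7), on the circles $|w|=|k|^{\pm1/2}$, gives $c_k\le e^{C|k|}|k|^{-|k|/2}$ for $k\ne0$. Hence $Q\in\mathcal T_{x\log x}$. In particular (4) holds, so $N(Q)=4$. ∎

### 3.4 No fixed number: a convergent logarithmic integral

The last construction hides from the sample differences whether the even or the odd integers are favored.

**Theorem 3.5.** *Suppose $\int_1^\infty\omega(x)x^{-2}\,\mathrm dx<\infty$. For every $n\ge3$, there are symmetric $P,Q\in\mathcal T_\omega$ with $P\in\mathcal D$, $Q\notin\mathcal D$ and $P^{(n)}=Q^{(n)}$.*

*Proof.* Say that a rapidly decreasing sequence has *bandwidth* $b<\pi$ if its Fourier series vanishes for $b<|\xi|\le\pi$. Shifts and multiplication by polynomials preserve bandwidth. Under products, bandwidths add as long as their sum is below $\pi$.

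We start from a product of the type introduced by Ingham (1934). Let $m_j=\lceil\omega(2^{j+1})\rceil+j^2$. The hypothesis gives $\sum_jm_j2^{-j}<\infty$, so we can choose $J$ with $b:=2e\sum_{j\ge J}m_j2^{-j}<\pi/n$. Set
$$w(x)=\prod_{j\ge J}\Big(\frac{\sin(e2^{-j}x)}{e2^{-j}x}\Big)^{2m_j},\qquad x\in\mathbb Z.$$
This sequence is even and nonnegative, with $w(0)=1$. If $2^j\le|x|<2^{j+1}$ and $j\ge J$, then $w(x)\le e^{-2m_j}$. So $w(x)e^{2\omega(|x|)}$ decays faster than any power of $|x|$.

Also, $w$ is the characteristic function of a sum of independent uniform variables, and this sum lies in $[-b,b]$. Hence $w$ has bandwidth $b$, and $w(1)\ge\cos b>1/2$.

Define
$$g(x)=\sum_{y\ge x}y(y+1)(2y+1)\{w(y)+w(y+1)\},\qquad f_\pm(x)=g(x)\pm(-1)^xw(x).$$
The summand changes sign under $y\mapsto-1-y$. It follows that $g$ is even and rapidly decreasing, and that $\sum_{|y|>x}|f_\pm(y)|=O(e^{-2\omega(x)})$. Since $g(x)-g(x+1)$ has bandwidth $b$, so does $g$. Next,
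$$f_\pm(x)-f_\pm(x+1)=\{x(x+1)(2x+1)\pm(-1)^x\}\{w(x)+w(x+1)\}.$$
So both even sequences $f_\pm$ are nonincreasing on $x\ge1$ and tend to zero. At the origin, $f_+(0)>f_+(1)$, whereas
$$f_-(1)>f_-(0)\ge6w(1)-1>0.$$
Thus both are nonnegative, $f_+$ is unimodal, and $f_-$ is not. Their total masses agree because $\sum_x(-1)^xw(x)=0$. Let $P$ and $Q$ be their normalizations.

Up to a common constant, the two difference laws have mass functions $\sum_t\prod_{i=1}^nf_\pm(t+x_i)$, with $x_1=0$. Expand the product. Terms with an even number of factors $w$ do not depend on the sign $\pm$. Every other term is, up to sign, $\sum_t(-1)^ts(t)$ for a sequence $s$ of bandwidth $nb<\pi$, and so it vanishes. ∎

*Proof of Theorem 1.1.* Finiteness is in Theorem 2.6. The first case follows from Theorem 3.2(i) and example (5). In the second case, (4) and Theorem 2.6 give the upper bound. Theorem 3.3 gives the lower bound, since $\mathcal T_{x\log x}\subseteq\mathcal T_\omega$. The third case follows from Theorem 3.5. ∎

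## 4 Extensions to the real line

Let $\mathcal U$ be the class of distributions on $\mathbb R$ whose distribution function is convex to the left of some point and concave to its right. An atom at that point is allowed. This class is weakly closed (Dharmadhikari and Joag-Dev, 1988, Chapter 1), so Section 2 applies to it.

### 4.1 Shift-invariant e-values for $\mathcal U$

**Corollary 4.1.** *For the null $\mathcal U$, the finiteness claim and the second and third cases of Theorem 1.1 hold unchanged. The supremum equals $3$ if $\liminf_{x\to\infty}\omega(x)/x^2>0$.*

*Proof.* The upper bounds follow from Theorems 2.6 and 3.2(ii), together with (4). For the lower bounds, convolve the integer examples with the uniform law $U$ on $[0,1]$. We have $P*U\in\mathcal U$ if and only if $P\in\mathcal D$. Also $(P*U)^{(n)}=P^{(n)}*U^{(n)}$, so (2) is preserved. To retain the tail bound, use the examples built for $\omega(\cdot+1)$. ∎

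Wang and Ramdas (2026) leave open a power-one test for continuous unimodality with unknown mode. Running Theorem 2.7 for every $n\ge2$, at level $\alpha2^{1-n}$, gives one that is shift-invariant. Batches of four already give exponential growth against every gap-free alternative, and batches of three do so against every non-unimodal finite Gaussian mixture.

For envelopes $\omega$ strictly between the orders $x\log x$ and $x^2$, our results on $\mathbb R$ show only that the supremum is $3$ or $4$.

### 4.2 Removing the unit of measurement

The class $\mathcal U$ is also invariant under rescaling, which acts as a shift on $\log|X_2-X_1|$. We can therefore apply the four-observation argument to four independent pairs.

**Theorem 4.2.** *Let $Q\notin\mathcal U$ be atomless, with $\int_1^\infty x^{-2}\log Q(|X|>x)\,\mathrm dx=-\infty$. Then $Q$ has an eight-observation witness that is invariant under all maps $x\mapsto ax+b$ with $a>0$.*

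The proof is in Appendix A.2. We do not know whether eight is optimal.

## 5 Summary

A failure of unimodality can be witnessed with one observation if the mode is given, and with two if it is not. Without an anchor, the worst-case number on $\mathbb Z$ is three, four or unbounded. The transitions occur at Poisson-type tails and at the convergence of the logarithmic integral. From four observations on, mixing over the null creates no new untestable alternatives. On $\mathbb R$, the location of the transition from three to four remains open, as does the optimal number under shift and scale invariance.

## A Deferred proofs

### A.1 Proof of Lemma 3.4

Write $\exp(aw+\gamma w^2/2)=\sum_{k\ge0}e_kw^k$. Then $e_0=1$, $e_1=a$ and $(k+1)e_{k+1}=ae_k+\gamma e_{k-1}$. In particular $e_{k-1}\le ke_k/a$, so
$$e_{k+1}\le(a/2+\gamma/a)\,e_k\qquad(k\ge1).$$
Multiplying the series by $e^{\gamma/w}$ gives, for $k\ge0$,
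$$c_k=\sum_{j\ge0}e_{k+j}\frac{\gamma^j}{j!},\qquad c_{-k}=\sum_{j\ge0}e_j\frac{\gamma^{k+j}}{(k+j)!}.$$
Termwise comparison proves both inequalities. The same series give, uniformly in $a\in[0.4,0.6]$,
$$c_1=a+O(\gamma),\qquad c_0=1+a\gamma+O(\gamma^2),\qquad c_{-1}=\gamma+a\gamma^2/2+O(\gamma^3).$$
Taking ratios proves the two expansions. ∎

### A.2 Proof of Theorem 4.2

Let $\Sigma$ be the vector $(X_i-X_1)_{i=2}^8$ divided by its Euclidean norm, with $0/0=0$. The statistics invariant under shift and scale are exactly the functions of $\Sigma$.

Suppose there is no such witness. As in Proposition 2.3, there are finitely supported $\pi_j$ on $\mathcal U$ such that the law of $\Sigma$ under $\mu_j=\int P^8\,\mathrm d\pi_j$ converges weakly to its law under $Q^8$.

*Step 1: passing to a limit.* The presence of a tie is a closed condition on $\Sigma$ and has $Q^8$-probability zero. So its $\mu_j$-probability tends to zero. We may therefore discard all $P$ with $P^2(X_1=X_2)\ge1/2$ and renormalize $\pi_j$. Shift and rescale each remaining $P$ so that $0$ is a median of $X_1$ and $1$ is a median of $|X_2-X_1|$.

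For $i=1,\dots,4$, let $Y_i=\log|X_{2i}-X_{2i-1}|$, with $Y_i=0$ in case of a tie. Denote its law under $P$ by $L_P$, which has $0$ as a median. Away from ties, $Y_2-Y_1$ is a continuous function of $\Sigma$, so it converges in law under $\mu_j$. By Lemma 2.2, $Y_1$ is tight under the $\mu_j$, and hence so is $X_2-X_1$.

A second application of Lemma 2.2 gives a subsequential limit $\pi$ of the $\pi_j$, carried by $\mathcal U$. Put $\mu=\int P^8\,\mathrm d\pi$. For $\eta>0$,
$$\mu(|X_2-X_1|<\eta)\le\liminf_j\{\mu_j(X_1=X_2)+\mu_j(Y_1<\log\eta)\},$$
and the right side tends to zero with $\eta$. So $\mu$ has no ties. By the continuous mapping theorem, $\Sigma$ has the same law under $\mu$ as under $Q^8$.

*Step 2: fixing the scale.* It follows that $\int L_P^{(4)}\,\mathrm d\pi=L_Q^{(4)}$. Since
$$L_Q((x,\infty))\le2Q(|X|>e^x/2)\le2Q(|X|>x),$$
the law $L_Q$ satisfies (4) and is gap-free. By Lemmas 2.4 and 2.5, $L_P$ is a shift of $L_Q$ for $\pi$-almost every $P$. Rescale each $P$ so that the least medians of $L_P$ and $L_Q$ agree. This leaves the law of $\Sigma$ unchanged and makes $L_P=L_Q$ almost surely.

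*Step 3: cancelling the scale.* Let $D=(X_2-X_1,X_3-X_1,X_4-X_1)$. Under both $\mu$ and $Q^8$, the variable $Y_3$ now has law $L_Q$ and is independent of $D$. For bounded measurable $h$ and real $s$, the quantity
$$\mathbb E\big[h(D/\|D\|)\,\|D\|^{is}e^{-isY_3}\big]=\mathbb E\big[h(D/\|D\|)\,\|D\|^{is}\big]\,\hat L_Q(-s)$$
is the mean of a function of $\Sigma$, so it is the same under both laws. Cancel $\hat L_Q(-s)$ on the dense set where it is nonzero, and extend to all $s$ by continuity. Then $D$ has the same law under $\mu$ and $Q^8$, which is (2) with $n=4$.

But $Q$ satisfies (4), so Theorem 2.6 gives $N(Q)\le4$. This contradicts Proposition 2.3. ∎
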